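# Sharp Information Gain of Koopman-Equivariant Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman-equivariant Gaussian processes average a base prior along past trajectories of a dynamical system. Bevanda et al. (2025) bounded their maximal information gain by that of the base kernel raised to a power $1/\theta$, where $\theta\ge1$ depends on an assumed spectral decay. We remove this assumption and determine the information gain up to constants. Consider a Lipschitz vector field on an $n$-dimensional domain, without equilibria and not periodic over the averaging window. For a Matérn base kernel of Sobolev order $s$, the exact value is $\theta=1+1/\max\{s,n-1\}$, with an extra logarithm precisely when $s=n-1$. For the squared exponential kernel it is $\theta=1$. We also give matching bounds for the effects of equilibria and of trajectory sampling, up to one logarithm in a critical case.

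## 1 INTRODUCTION

A prior that encodes the structure of a dynamical system should need less data than a generic one. For Gaussian processes (GPs) the saving is measured by the maximal information gain $\gamma_N$, which controls posterior variances, confidence widths and regret (Srinivas et al., 2010). We ask how much $\gamma_N$ decreases when a prior is averaged along a flow.

**Information gain.** Vakili et al. (2021) bound $\gamma_N$ through Mercer eigenvalues, provided the eigenfunctions are uniformly bounded. Janz, Akhavan and Tsybakov (2026) avoid this condition. On bounded subsets of $\mathbb R^n$ with interior, they prove
$$\gamma_N\asymp N^{n/(2s)}\quad\text{and}\quad\gamma_N\asymp\frac{(\log N)^{n+1}}{(\log\log N)^{n}}\tag{1}$$
for the Matérn-$\nu$ kernel, where $s=\nu+n/2$, and for the squared exponential (SE) kernel, respectively. Their low-rank approximations of the base kernel survive averaging, so (1) remains an upper bound after averaging. This shows no saving.

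**Koopman-equivariant kernels.** Trajectory averages were used to build Koopman eigenfunction models by Bevanda et al. (2023), and GP priors by Bevanda et al. (2025). The main result of the latter, their Theorem 4.2, assumes that an operator $A_1$ formed from these averages is compact and normal. If its eigenvalues decay like $j^{-p}$ and those of the base kernel $k$ like $j^{-a}$, it gives
$$\gamma_N(k^{\rm KE})=\tilde O\big(\gamma_N(k)^{1/\theta}\big),\qquad\theta=\max\{1,2p/a\}.\tag{2}$$
An exponential version gives $(\log N)^{n/\theta+1}$ for the SE kernel. The exponent $p$ is not derived from the dynamics, so the theorem leaves open whether $\theta>1$ for a given system.

In this work we compute the rate from the flow itself (Table 1). For Matérn kernels the saving is a power of $N$, and the vector field need only be Lipschitz, however smooth the kernel is. For the SE kernel the order of $\gamma_N$ does not change.

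**Table 1.** Bounds on $\gamma_N(k^{\rm KE})$ for a Matérn base kernel, $s\ne n-1$.

| Result | Hypothesis on the dynamics | Exponent of $N$ | Matching lower bound |
|---|---|---|---|
| Bevanda et al. (2025) | $A_1$ compact and normal, decay $j^{-p}$ | $\min\{\frac n{2s},\frac1{2p}\}$ | no |
| from Janz et al. (2026) | none | $\frac n{2s}$ | no |
| **this work** | Lipschitz, no equilibria | $\max\{\frac n{2s+2},\frac{n-1}{2s}\}$ | yes |

**Organization.** Section 2 defines the model. Section 3 contains the main theorem, and Section 4 extends it to equilibria and sampled trajectories. Section 5 lists limitations. Further related work and all proofs are in the supplementary materials.

**Notation.** We write $\langle\kappa\rangle=1+|\kappa|$, and $W^s$ is the $L^2$ Sobolev space on $\mathbb R^n$. The variable $\rho$ ranges over $1,2,4,\dots$. Unless stated otherwise, constants in $\lesssim,\gtrsim,\asymp$ do not depend on $N$, nor on the quantities $H$, $D$, $\lambda_j$, $q_j$ defined below. They may depend on all other fixed data.

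## 2 PROBLEM SETTING

### 2.1 Gaussian Process Regression

For a Hermitian positive semidefinite kernel and a fixed noise variance $\sigma^2>0$, let
$$\gamma_N=\sup\tfrac12\log\det(I+\sigma^{-2}K_N),$$
where $K_N$ ranges over the Gram matrices of all $N$-tuples of inputs.

### 2.2 System Class & Modeling Approach

**System class.** Let $F_u$ be the flow of $\dot x=f(x)$, where $f:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz. Initial conditions lie in a compact set $\mathbb X$, forecast times in $[0,T]$, and the past window is $[-\tau,0]$. Locally Lipschitz fields are covered whenever these past trajectories exist, because $f$ can be cut off away from them.

**Trajectory averages.** Suppose that the window is sampled at $H\in\mathbb N\cup\{\infty\}$ equidistant times. Put $\Delta=\tau/H$ and $[u]=\Delta\lceil u/\Delta\rceil$, with $\Delta=0$ and $[u]=u$ when $H=\infty$. The symmetrization operator is
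$$\mathcal E_\lambda g(x)=\frac1\tau\int_{-\tau}^0e^{-\lambda[u]}g(F_{[u]}x)\,du .$$
Let $k$ be a real base kernel on $\mathbb R^n$ with complexified RKHS $\mathcal H$. Applying $\mathcal E_\lambda$ to $\mathcal{GP}(0,k)$ gives the covariance
$$k_\lambda(x,x')=\frac1{\tau^2}\int_{-\tau}^0\!\int_{-\tau}^0e^{-\lambda[u]-\bar\lambda[u']}k(F_{[u]}x,F_{[u']}x')\,du\,du'.$$
The Koopman-equivariant kernel on $[0,T]\times\mathbb X$ is
$$k^{\rm KE}\big((t,x),(t',x')\big)=\sum_{j=1}^Dq_j\,e^{\lambda_jt+\bar\lambda_jt'}k_{\lambda_j}(x,x'),\tag{KE}$$
where $q_j\ge0$, $\sum_jq_j=1$, and $|\lambda_j|\le\Lambda$ for a fixed $\Lambda$. With $q_j=1/D$ this is the kernel of Bevanda et al. (2025) for the uniform time measure, divided by $D$. The case $H=1$ is their non-equivariant spectral kernel.

### 2.3 Problem Statement

We seek bounds on $\gamma_N(k^{\rm KE})$ with three properties.

- **(V) Verifiable:** the hypotheses can be checked on $f$ and $k$.
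- **(T) Tight:** the upper and lower bounds agree.
- **(P) Practical:** equilibria and finite $H$ are allowed.

## 3 ANALYSIS OF SAMPLE COMPLEXITY

### 3.1 What Spectral Decay Alone Provides

The proof of (2) applies the bound of Vakili et al. (2021) to the kernel with integral operator $A_1\mathcal T_kA_1^*$, where $\mathcal T_k$ is the integral operator of $k$. This step needs the eigenfunctions of the transformed kernel to be uniformly bounded. In that setting the two decay exponents can be added, which improves (2).

**Proposition 3.1.** *Let $\mathcal T_k$ have eigenvalues $O(j^{-a})$, $a>1$, and let $A$ have singular values $O(j^{-p})$, $p>0$. Let $k^A$ be a kernel with integral operator $A\mathcal T_kA^*$ and a pointwise Mercer expansion in uniformly bounded eigenfunctions. Then $\gamma_N(k^A)\lesssim N^{1/(a+2p)}$, which corresponds to $\theta=1+2p/a$. This rate is attained for some self-adjoint $A$.*

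The spectral route nevertheless fails to meet (V).

**Remark 3.2 (Lack of compactness).** Take $n\ge2$ and the non-recurrent system $f=(1,0,\dots,0)$ on a box with Lebesgue measure, extending functions by zero. Every $\mathcal E_\lambda$ commutes with multiplication by $e^{imx_2}$, and hence so does $A_1=\sum_je^{\lambda_j}\mathcal E_{\lambda_j}$. Thus $\|A_1(e^{imx_2}g)\|=\|A_1g\|$, while $e^{imx_2}g\to0$ weakly as $m\to\infty$. So $A_1$ is compact only if it is zero. The obstruction is that averaging does not smooth across trajectories.

### 3.2 Sharp Rates from the Flow

We use the following assumptions instead.

- **(SB)** *Sobolev base kernel:* $\mathcal H=W^s$ with equivalent norms, where $s=\nu+n/2$ and $\nu>0$.
- **(MV)** *One moving point:* $F_{-\tau}x_*\ne x_*$ for some interior point $x_*$ of $\mathbb X$.

Every Matérn kernel satisfies (SB). Assumption (MV) is needed only for lower bounds. The non-recurrence assumption of Bevanda et al. (2025) excludes all $\tau$-periodic orbits. It therefore excludes equilibria, and it implies (MV) when $\mathbb X$ has interior. For $N\ge1$ define
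$$\alpha=\max\Big\{\frac n{2s+2},\frac{n-1}{2s}\Big\},\qquad\Phi(N)=\begin{cases}N^{n/(2s+2)},&s>n-1,\\ \sqrt N\,\log(eN),&s=n-1,\\ N^{(n-1)/(2s)},&s<n-1.\end{cases}$$

**Theorem 3.3.** *Let $H=\infty$ and assume (MV).*

**(Poly)** *If (SB) holds and $f$ has no zero in $\mathbb X$, then $\gamma_N(k^{\rm KE})\asymp\Phi(N)$. In particular, for $s\ne n-1$,*
$$\gamma_N(k^{\rm KE})\asymp\gamma_N(k)^{1/\theta},\qquad\theta=1+\frac1{\max\{s,n-1\}}.$$

**(Exp)** *If $k$ is the SE kernel and $D$ is fixed, then as $N\to\infty$,*
$$\gamma_N(k^{\rm KE})\asymp\frac{(\log N)^{n+1}}{(\log\log N)^n}\asymp\gamma_N(k).$$

Comparing (Poly) with (1), averaging is worth either one more derivative or one fewer dimension, whichever helps less. For $n=2$ and $\nu=3/2$ the rate falls from $N^{2/5}$ to $N^{2/7}$. For $n=3$ and $\nu=1/2$ it falls from $N^{3/4}$ to $\sqrt N\log N$. The constants do not grow with the number of modes. Part (Exp) shows that, under (MV), a bound $O((\log N)^{n/\theta+1})$ cannot hold with $\theta>1$.

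The rate $\Phi$ has a simple intuition. For a constant field, averaging damps the frequency $\kappa\in\mathbb Z^n$ by about $\langle\kappa_1\rangle^{-1}$, which suggests the sum $\sum_\kappa\log(1+N\langle\kappa\rangle^{-2s}\langle\kappa_1\rangle^{-2})$. One cannot reduce to this case, since straightening a Lipschitz flow does not preserve $W^s$ for $s>1$. The proof instead uses that two trajectories at distance $1/\rho$ have relative velocity $O(1/\rho)$. At scale $1/\rho$, their difference can therefore be absorbed into weights of bounded variation along a single reference trajectory.

## 4 EQUILIBRIA AND SAMPLED TRAJECTORIES

Averaging has little effect where trajectories are short, or at scales finer than the sampling. To quantify the first effect, for $0<r\le1$ let $M(r)$ be the least number of balls of radius $r$ that cover the slow set
$$\mathbb S_r=\{x\in\mathbb X:|f(x)|\le r\}.$$
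For the second, put $\varepsilon_\infty=0$ and
$$\varepsilon_H=\begin{cases}H^{-n/s},&s>n,\\ H^{-1}\log(eH),&s=n,\\ H^{-1},&s<n.\end{cases}$$
One lower bound requires that the averages do not all annihilate constants.

- **(NR)** *Non-resonance:* $\sum_jq_j\big|\tau^{-1}\int_0^\tau e^{\lambda_ju}du\big|^2\ge c_0>0$.

For a given spectrum with positive weights, this fails only if every $\lambda_j$ is a nonzero multiple of $2\pi i/\tau$.

**Theorem 4.1.** *Assume (SB), and let $M(r)\lesssim r^{-d}$ for some $d\in[0,n]$. Put $\delta=d/(2\nu+d)$.*

**i.** *If $\delta\neq\alpha$, then for all $N$ and $H$,*
$$\gamma_N(k^{\rm KE})\lesssim\Phi(N)+\varepsilon_HN^{n/(2s)}+N^\delta.\tag{3}$$
*If $\delta=\alpha$, the same holds with $\Phi(N)\log(eN)$ as the first term.*

**ii.** *Under (MV) there is $H_0=H_0(f,\mathbb X,\tau)$ such that $\gamma_N(k^{\rm KE})\gtrsim\Phi(N)+\varepsilon_HN^{n/(2s)}$ for all $N$ and all $H\ge H_0$.*

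**iii.** *Under (NR), $\gamma_N(k^{\rm KE})\gtrsim\sup_{0<r\le1}\min\{M(r),Nr^{2\nu}\}$ for all $N$ and $H$. In particular, $\gamma_N(k^{\rm KE})\gtrsim N^\delta$ if $M(r)\asymp r^{-d}$.*

So each of the three terms in (3) is necessary. The growth exponent can be identified without any regularity of $M$.

**Corollary 4.2.** *Assume (SB), (MV), (NR) and $H=\infty$. Let $d_*=\limsup_{r\to0}\log^+M(r)/\log(1/r)$. Then*
$$\limsup_{N\to\infty}\frac{\log\gamma_N(k^{\rm KE})}{\log N}=\max\Big\{\frac n{2\nu+n+2},\ \frac{n-1}{2\nu+n},\ \frac{d_*}{2\nu+d_*}\Big\}.$$
*Thus equivariance lowers the exponent of the base kernel if and only if $d_*<n$.*

**Equilibria.** Finitely many nondegenerate equilibria give $d=0$ and leave the rate $\Phi$ unchanged. Degenerate ones can dominate. For $\dot x=-x^3$ near the origin we have $d=2/3$, and the rate is $N^{1/(3\nu+1)}$ when $\nu<2$.

**Sampling.** For fixed finite $H\ge H_0$, the rate of the base kernel eventually returns, multiplied by $\varepsilon_H$. Table 2 gives the resolution that is necessary and sufficient for the full saving.

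**Table 2.** Information gain and required resolution, for $\delta<\alpha$ and $H\ge H_0$.

| | $s<n-1$ | $n-1<s<n$ | $s>n$ |
|---|---|---|---|
| $\Phi(N)$ | $N^{(n-1)/(2s)}$ | $N^{n/(2s+2)}$ | $N^{n/(2s+2)}$ |
| $\gamma_N\asymp\Phi(N)$ iff $H\gtrsim$ | $N^{1/(2s)}$ | $N^{n/(2s(s+1))}$ | $N^{1/(2s+2)}$ |

## 5 CONCLUSION

We replaced a conditional upper bound for Koopman-equivariant GPs by matching bounds for Lipschitz dynamics. Several limitations remain. A gap of one logarithm is left when $\delta=\alpha$. The lower bounds under (MV) need an input set with interior and $H\ge H_0$. Past trajectories are taken to be noise-free. For base kernels outside the Sobolev and SE classes we have only the conditional Proposition 3.1.

---

# Supplementary Materials

Appendix A discusses further related work and the origin of the tools. Appendix B contains the proofs.

## A EXPANDED RELATED WORK

**Invariant kernels.** Averaging over a compact group improves generalization (Elesedy, 2021), and it replaces the dimension by that of the quotient (Tahmasebi and Jegelka, 2023). For finite groups acting on spheres, Brown et al. (2024) obtain a factor $1/|G|$ in an information gain bound. A window of a flow is not a group, and it does not act by isometries. The term $N^{(n-1)/(2s)}$ resembles the quotient effect, while $N^{n/(2s+2)}$ comes from the endpoints of the window.

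**Trajectory kernels.** Kernels integrated along trajectories also appear as occupation kernels (Rosenfeld et al., 2024) and in the transport constructions of Hamzi et al. (2026). Doumèche et al. (2024) study effective dimensions under differential penalties. We know of no earlier matching bounds for (KE).

**Tools.** Summing spectral estimates over dyadic scales is classical (Birman and Solomyak, 1967), as are tube coverings in harmonic analysis. Lemma B.2 is a form of the greedy design argument used by Srinivas et al. (2010). The upper bound in (Exp) also follows from Janz et al. (2026), so the new part of that statement is the lower bound.

## B PROOFS OF THEORETICAL RESULTS

### B.1 Technical Lemmas

On positive trace-class operators, $\mathcal L(A)=\log\det(I+A)$ is monotone, concave and subadditive. Also $\mathcal L(cA)\le c\mathcal L(A)$ for $c\ge1$, so we may set $\sigma=1$. For a bounded subset $\mathcal V$ of a Hilbert space and real $N\ge0$, define
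$$\Gamma(\mathcal V,N)=\sup\Big\{\mathcal L\Big(\sum_ip_iv_iv_i^*\Big):v_i\in\mathcal V,\ p_i\ge0,\ \sum_ip_i\le N\Big\},$$
where the sums are finite. If $\mathcal V$ is the set of feature vectors of a kernel, then $2\gamma_N\le\Gamma(\mathcal V,N)$.

**Lemma B.1.**

(a) *$\Gamma(\mathcal S\mathcal V,N)\le\Gamma(\mathcal V,\|\mathcal S\|^2N)$ for bounded linear $\mathcal S$, and $\Gamma(\mathcal V,cN)\le c\,\Gamma(\mathcal V,N)$ for $c\ge1$.*

(b) *$\Gamma(\bigcup_{i\le m}\mathcal V_i,N)\le\sup_{\sum N_i=N}\sum_i\Gamma(\mathcal V_i,N_i)$.*

(c) *Suppose that every $v\in\mathcal V$ has the form $\bigoplus_mv_m$, or that every $v$ has the form $\sum_mc_mv_m$ with $\sum_mc_m^2\le1$, where $v_m\in\mathcal V_m$. Then $\Gamma(\mathcal V,N)\le\sum_m\Gamma(\mathcal V_m,N)$.*

(d) *If the coordinates of all $v\in\mathcal V$ in an orthonormal basis satisfy $|v^{(m)}|^2\le b_m$, then $\Gamma(\mathcal V,N)\le\sum_m\log(1+Nb_m)$.*

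(e) *Let $\|v\|^2\le b$ on $\mathcal V$. Then $\Gamma(\mathcal V,N)\le Nb$. If $\mathcal V$ spans at most $V$ dimensions, then $\Gamma(\mathcal V,N)\le V\log(1+Nb/V)$, and $\Gamma(\mathcal V,cN)\le\Gamma(\mathcal V,N)+V\log c$ for $c\ge1$.*

*Proof.* The operator $\sum p_iv_iv_i^*$ has the same nonzero eigenvalues as the Gram matrix of the vectors $\sqrt{p_i}v_i$. Monotonicity and concavity give (a), and subadditivity gives (b). In (c), Gram matrices add in the first case. In the second, $vv^*\preceq\sum_mv_mv_m^*$ by Cauchy–Schwarz. Subadditivity finishes both cases. Part (d) is Hadamard's inequality. Part (e) follows on the eigenvalues from $\log(1+x)\le x$, Jensen's inequality, and $1+cx\le c(1+x)$. ∎

**Lemma B.2.** *Let a kernel be continuous on a compact set, with diagonal at most $\bar k$. For any probability measure $P$, its integral operator $\mathcal T$ on $L^2(P)$ satisfies $\mathcal L(N\mathcal T)\le2(2+\bar k)\gamma_N$.*

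*Proof.* Let $v$ be a feature map. Then $C=\int vv^*dP$ has the same nonzero eigenvalues as $\mathcal T$. Put $A_0=I$ and $A_m=A_{m-1}+v_mv_m^*$, where $v_m$ maximizes $v^*A_{m-1}^{-1}v$ among feature vectors, with value $b_m$. The $b_m$ are nonincreasing and at most $\bar k$, so
$$2\gamma_N\ge\log\det A_N=\sum_{m\le N}\log(1+b_m)\ge\frac{Nb_{N+1}}{1+\bar k}.$$
By monotonicity and concavity,
$$\mathcal L(NC)\le\log\det(A_N+NC)\le\log\det A_N+N\operatorname{tr}(A_N^{-1}C)\le\log\det A_N+Nb_{N+1}.\qquad∎$$

*Proof of Proposition 3.1.* Ky Fan's inequality for singular values, $s_{2j-1}(AB)\le s_j(A)s_j(B)$, shows that the eigenvalues $s_j(A\mathcal T_k^{1/2})^2$ of $k^A$ are $O(j^{-a-2p})$. Lemma B.1(d), applied to the Mercer features, gives
$$\gamma_N(k^A)\lesssim\sum_j\log(1+Nj^{-a-2p})\asymp N^{1/(a+2p)}.$$
For sharpness, let $\mathcal T_k$ and $A$ be the Fourier multipliers $\langle j\rangle^{-a}$ and $\langle j\rangle^{-p}$ on the circle, and apply Lemma B.2. ∎

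Both sides of Theorem 4.1 reduce to one sum. Let $\zeta(b)=\min\{b,\sqrt b\}$. This function is concave, and $\zeta(cb)\le\sqrt c\,\zeta(b)$ for $c\le1$.

**Lemma B.3.** *For either $h(x)=\log(1+x)$ or $h(x)=\min\{1,x\}$, let*
$$R(N)=\sum_\rho\rho^n\,h\Big(\frac{\zeta(N\rho^{-2s})}{\min\{\rho,H\}}\Big).$$
*Then $R(N)\lesssim N$ for $N\le1$, and $R(N)\asymp\Phi(N)+\varepsilon_HN^{n/(2s)}$ for $N\ge1$.*

*Proof.* The first claim follows from $2s>n$. Let $N\ge1$ and $\rho_1=N^{1/(2s)}$. We have $R\asymp R'+R''$, where $R'$ and $R''$ are the same sum with denominators $\rho$ and $H$, respectively.

For $R'$, put $\rho_0=N^{1/(2s+2)}$. Splitting at $\rho_0$ and $\rho_1$ gives
$$R'\asymp\rho_0^n+\sqrt N\sum_{\rho_0<\rho\le\rho_1}\rho^{n-1-s}+\rho_1^{n-1}.$$
The function $\sqrt N\rho^{n-1-s}$ equals $\rho_0^n$ at $\rho_0$ and $\rho_1^{n-1}$ at $\rho_1$. The middle sum is geometric unless $s=n-1$, in which case all its terms are equal. Hence $R'\asymp\Phi(N)$.

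For $R''$ we may assume $H<\infty$. If $s<n$, then $h(x)\le x$ gives $R''\lesssim\rho_1^n/H$, and the terms $\rho>\rho_1$ give the reverse bound. If $s\ge n$ and $H\le\sqrt N$, put $\rho_2=(N/H^2)^{1/(2s)}\geq1$. Then
$$R''\asymp\rho_2^n+\frac{\sqrt N}H\sum_{\rho_2<\rho\le\rho_1}\rho^{n-s}+\frac{\rho_1^n}H\asymp\varepsilon_HN^{n/(2s)}.$$
If $s\ge n$ and $H>\sqrt N$, monotonicity in $H$ shows that $R''$ and $\varepsilon_HN^{n/(2s)}$ are both $O(\log(eN))$. They are absorbed by $\Phi(N)$. ∎

### B.2 Upper Bound: Theorem 4.1(i)

Let $\mathcal W=\{w\in C^1[-\tau,0]:\|w\|_\infty+\|w'\|_\infty\le1\}$. Let $\mathcal V\subset\mathcal H$ consist of the vectors
$$v_{x,w}=\frac1\tau\int_{-\tau}^0w([u])\,k(\cdot,F_{[u]}x)\,du,\qquad x\in\mathbb X,\ w\in\mathcal W.$$
Steps 1–5 bound $\Gamma(\mathcal V,N)$, and Step 6 returns to (KE).

**Step 1: Scales and speeds.** Fix an integer $K>\max\{s,2n+2\}$. We use the wavelet characterization of $W^s$ (Daubechies, 1992; Meyer, 1992) in the following form. There is a family $(\psi_a)$, consisting of the integer translates of finitely many real, compactly supported $C^K$ functions, and a bounded linear map $g\mapsto c$ from $W^s$ to $\ell^2$, such that
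$$g(x)=\sum_\rho\rho^{-\nu}\sum_ac_{\rho,a}\psi_a(\rho x).$$
The series converges uniformly because $\nu>0$. The adjoint of this map, taken in $\mathcal H$, sends $\bigoplus_\rho v^\rho_{x,w}$ to $v_{x,w}$, where
$$v^\rho_{x,w}=\Big(\frac{\rho^{-\nu}}\tau\int_{-\tau}^0w([u])\,\psi_a(\rho F_{[u]}x)\,du\Big)_a\in\ell^2 .$$
Fix $\rho$. Assign $x\in\mathbb X$ to the class $X_r$, where $r$ is the least power of two in $[1/\rho,1]$ with $r\ge\min\{|f(x)|,1\}$. Let $\mathcal V_{\rho,r}=\{v^\rho_{x,w}:x\in X_r,\ w\in\mathcal W\}$. By Lemma B.1(a)–(c),
$$\Gamma(\mathcal V,N)\lesssim\sum_\rho\sum_{1/\rho\le r\le1}\Gamma(\mathcal V_{\rho,r},N).\tag{4}$$
Now fix $r$ as well, and put
$$V=r^{-d}(r\rho)^n,\qquad J=\min\{r\rho,H\}\ge1.$$
Grönwall's inequality gives
$$|F_ux-F_ux'|\le e^{L|u|}|x-x'|,\qquad e^{-L|u|}|f(x)|\le|f(F_ux)|\le e^{L|u|}|f(x)|.$$
The set $X_r$ is covered by $O(r^{-d})$ balls of radius $r$, and $|f|\lesssim r$ on it. So the past trajectories from $X_r$, together with their $1/\rho$-neighborhoods, lie in a union $\Omega$ of $O(r^{-d})$ balls of radius $O(r)$. Consequently $|\Omega|\lesssim V\rho^{-n}$, and $\mathcal V_{\rho,r}$ spans $O(V)$ dimensions.

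**Step 2: Occupation times.** For $x\in X_r$ and any ball $B$ of radius $O(1/\rho)$, we claim that
$$\big|\{u\in[-2\tau,\tau]:F_{[u]}x\in B\}\big|\lesssim1/J.\tag{5}$$
This is trivial if $r=1/\rho$. Otherwise $|f(x)|>r/2$, so the speed is $\gtrsim r$ throughout $[-2\tau,\tau]$. For $L|u|\le1/3$ and any $y$,
$$|f(F_uy)-f(y)|\le(e^{L|u|}-1)|f(y)|\le\tfrac12|f(y)|,$$
and hence $|F_uy-y|\ge\frac12|u||f(y)|$. Divide $[-2\tau,\tau]$ into $O(1)$ intervals of length at most $1/(3L)$. In each of them, the times at which the trajectory lies in $B$ form a set of diameter $O(1/(r\rho))$. Rounding adds at most $\Delta$ per interval, which proves (5).

**Step 3: Covering by tubes.** For $x\in X_r$ let $\Theta(x)=\bigcup_{-\tau<u\le0}B(F_{[u]}x,1/\rho)\subset\Omega$. By Fubini's theorem and (5),
$$\rho^{-n}\asymp\int_{\Theta(x)}\big|\{u\in(-\tau,0]:|F_{[u]}x-y|<1/\rho\}\big|\,dy\lesssim|\Theta(x)|/J .$$
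A maximal disjoint family $\Theta(x_1),\dots,\Theta(x_m)$ therefore has $m\lesssim V/J$ members. Assign each $x\in X_r$ to an index $i$ with $\Theta(x)\cap\Theta(x_i)\ne\emptyset$. This splits $\mathcal V_{\rho,r}$ into sets $\mathcal V^1,\dots,\mathcal V^m$.

If $x$ is assigned to $i$, then $|F_{[u_1]}x-F_{[u_2]}x_i|\le2/\rho$ for some $u_1,u_2\in(-\tau,0]$. Put $u_0=[u_2]-[u_1]$, so that $[u+u_0]=[u]+u_0$, and define
$$z(u)=\rho\,(F_ux-F_{u+u_0}x_i),\qquad-\tau\le u\le0.$$
With $Z=2e^{L\tau}$, Grönwall's inequality and the Lipschitz property give
$$|z|\le Z,\qquad|z'|\le L|z|\le LZ.\tag{6}$$

**Step 4: One tube.** Let $\chi$ be smooth, equal to $1$ on the closed unit ball, and supported in the ball of radius $2$. Expand $\xi\mapsto\chi(\xi)\psi_a(y+Z\xi)$ in a Fourier series on $[-\pi,\pi]^n$. For $|z|\le Z$ this gives
$$\psi_a(y+z)=\sum_{\beta\in\mathbb Z^n}\psi_{a,\beta}(y)\,e^{i\beta\cdot z/Z},\qquad|\psi_{a,\beta}|\lesssim\langle\beta\rangle^{-K}\mathbf 1_{B_a},$$
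where the balls $B_a$ have bounded radius and bounded overlap. Hence, for $x$ assigned to $i$, we have $v^\rho_{x,w}=\sum_\beta\mathcal S_\beta W_\beta$, where
$$\mathcal S_\beta W=\Big(\frac{\rho^{-\nu}}\tau\int_{-2\tau}^{\tau}W(u)\,\psi_{a,\beta}(\rho F_{[u]}x_i)\,du\Big)_a,$$
$$W_\beta(u+u_0)=\mathbf 1_{(-\tau,0]}(u)\,w([u])\,e^{i\beta\cdot z([u])/Z}.$$
The operator $\mathcal S_\beta:L^2[-2\tau,\tau]\to\ell^2$ does not depend on $x$ or $w$. The sets $I_a=\{u\in[-2\tau,\tau]:\rho F_{[u]}x_i\in B_a\}$ have bounded overlap, and $|I_a|\lesssim1/J$ by (5). Applying Cauchy–Schwarz on each $I_a$ and summing over $a$ gives
$$\|\mathcal S_\beta\|^2\lesssim\langle\beta\rangle^{-2K}\rho^{-2\nu}/J.$$

Let $\mathcal B\subset L^2[-2\tau,\tau]$ be the set of functions whose supremum norm plus total variation is at most $1$. Their $l$-th Fourier coefficients are $O(\langle l\rangle^{-1})$, so Lemma B.1(d) gives
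$$\Gamma(\mathcal B,b)\lesssim\sum_{l\ge1}\log(1+b/l^2)\lesssim\zeta(b).$$
By (6) and the monotonicity of rounding, $W_\beta\in C\langle\beta\rangle\mathcal B$. Apply Lemma B.1(c) with $c_\beta\asymp\langle\beta\rangle^{-n}$, and then Lemma B.1(a). Since $K>2n+2$,
$$\Gamma(\mathcal V^i,N)\lesssim\sum_\beta\zeta\big(\langle\beta\rangle^{2(n+1-K)}N\rho^{-2\nu}/J\big)\lesssim\zeta(N\rho^{-2\nu}/J).$$

**Step 5: Summation.** Put $b=N\rho^{-2\nu}/V$. Lemma B.1(b), the concavity of $\zeta$, and $m\lesssim V/J$ give
$$\Gamma(\mathcal V_{\rho,r},N)\lesssim V\zeta(b)/J.$$
If $b>J^2$, apply this bound with $NJ^2/b$ in place of $N$, where it is $O(V)$. Then use Lemma B.1(e) with the dimension bound of Step 1. In both cases,
$$\Gamma(\mathcal V_{\rho,r},N)\lesssim V\log\big(1+\zeta(b)/J\big).$$
Let $N_r=Nr^{2\nu+d}$. Then $b=N_r(r\rho)^{-2s}$ and $r^{-d}=(N/N_r)^\delta$. Summing (4) first over $r\rho=1,2,4,\dots$ yields
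$$\Gamma(\mathcal V,N)\lesssim\sum_{r=1,\frac12,\frac14,\dots}(N/N_r)^\delta R(N_r).$$
Let $N\ge1$ and $d<n$, and insert Lemma B.3. The $N_r$ form a geometric sequence, so we obtain the following contributions.

- The terms with $N_r<1$ contribute $O(N^\delta)$.
- The terms $\varepsilon_HN_r^{n/(2s)}$ contribute $O(\varepsilon_HN^{n/(2s)})$, because $\delta<n/(2s)$.
- The terms $\Phi(N_r)$ contribute $O(\Phi(N))$ if $\delta<\alpha$, $O(N^\delta)$ if $\delta>\alpha$, and $O(\Phi(N)\log(eN))$ if $\delta=\alpha$.

If $d=n$, we do not split by speed. At scale $\rho$ all the vectors span $O(\rho^n)$ dimensions and have squared norm $O(\rho^{-2\nu})$. Lemma B.1(e) then gives $\Gamma(\mathcal V,N)\lesssim\sum_\rho\rho^n\log(1+N\rho^{-2s})\lesssim N^\delta$.

In all cases $\Gamma(\mathcal V,N)\lesssim\bar R(N)$ for $N\geq1$. Here $\bar R$ is the claimed bound with $N^\delta$ replaced by $N^{\max\{\delta,\alpha\}}$, which does not change its order.

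**Step 6: Time and modes.** The ratio $\bar R(N)/N^\alpha$ is nondecreasing and at least $1$. Also $\Gamma(\mathcal V,b)\lesssim b\le b^\alpha$ for $b\le1$. Together with Lemma B.1(a), this gives
$$\Gamma(\mathcal V,cN)\lesssim(c^\alpha+c)\bar R(N),\qquad c\ge0,\ N\ge1.$$
Expanding $e^{\lambda_j(t-[u])}$ in a power series shows that (KE) has the feature map
$$(t,x)\mapsto\sum_{m\ge0}\mathbf b_m\otimes v_{x,(t-\cdot)^m}\in\mathbb C^D\otimes\mathcal H,\qquad\mathbf b_m=\big(\sqrt{q_j}\,\lambda_j^m/m!\big)_j .$$
Here $|\mathbf b_m|\le\Lambda^m/m!$ and $(t-\cdot)^m\in C_0^m\mathcal W$, with $C_0=2\max\{1,T+\tau\}$. Apply Lemma B.1(c) with $c_m^2=2^{-m-1}$, and then Lemma B.1(a):
$$2\gamma_N(k^{\rm KE})\le\sum_{m\ge0}\Gamma\Big(\mathcal V,\frac{2^{m+1}(C_0\Lambda)^{2m}}{(m!)^2}N\Big)\lesssim\bar R(N).\qquad∎$$

### B.3 Lower Bound: Theorem 4.1(ii)

**Step 1: A flow box.** Choose a real affine function $\mathsf a$ with $\mathsf a(x_*)=2$ and $\mathsf a(F_{-\tau}x_*)=0$. Choose a ball $B_*\subset\mathbb X$ around $x_*$ such that
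$$\mathsf a\ge1\text{ on }B_*,\qquad|\mathsf a|\le\tfrac12\text{ on }F_{-\tau}B_*.\tag{7}$$
These two sets are then a positive distance apart.

By (MV), $f(x_*)\ne0$. Let $\iota$ be a linear isometry from $\mathbb R^{n-1}$ onto $f(x_*)^\perp$. On $Q=(-\ell,\ell)^n$ define
$$\Psi(z)=F_{z_1}\big(x_*+\iota(z_2,\dots,z_n)\big).$$
It differs from the invertible affine map $x_*+z_1f(x_*)+\iota(z_2,\dots,z_n)$ by a map with Lipschitz constant $O(\ell)$. For small $\ell$, it is therefore bi-Lipschitz onto an open subset of $B_*$. Fix such an $\ell$, put $H_0=2\tau/\ell$, and let $H\ge H_0$.

Let $P$ be the image under $\Psi$ of the uniform measure on $Q$. Regard $\mathcal E_\lambda$ as a map $\mathcal H\to L^2(P)$. At $t=0$, the integral operator of (KE) is $\sum_jq_j\mathcal E_{\lambda_j}\mathcal E_{\lambda_j}^*$. By Lemma B.2 and concavity,
$$\gamma_N(k^{\rm KE})\gtrsim\inf_{|\lambda|\le\Lambda}\mathcal L(N\mathcal E_\lambda^*\mathcal E_\lambda).\tag{8}$$
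Fix $\lambda$. All constants below are uniform in $|\lambda|\le\Lambda$. For $g\in\mathcal H$, define on $Q$
$$U_g=e^{-\lambda z_1}(\mathcal E_\lambda g)\circ\Psi,\qquad G_g=e^{-\lambda z_1}\big(g-e^{\lambda\tau}g\circ F_{-\tau}\big)\circ\Psi .$$
Then $\|U_g\|_{L^2(Q)}\asymp\|\mathcal E_\lambda g\|_{L^2(P)}$. If $H=\infty$, differentiation gives $G_g=\tau\partial_1U_g$. If $H<\infty$, telescoping gives $G_g=H(U_g-U_g(\cdot-\Delta\mathbf e_1))$ on $\frac12Q$, since $\Delta\le\ell/2$.

Accordingly, put $\mathcal D\phi=-\tau\partial_1\phi$ or $\mathcal D\phi=H(\phi-\phi(\cdot+\Delta\mathbf e_1))$. For Lipschitz $\phi$ supported in $\frac12Q$,
$$\langle G_g,\phi\rangle_{L^2(Q)}=\langle U_g,\mathcal D\phi\rangle_{L^2(Q)},\qquad\|\mathcal D\phi\|_\infty\le\tau\operatorname{Lip}(\phi).\tag{9}$$

**Step 2: Test functions.** Fix $\chi\in C_c^\infty(\frac12Q)$ with $0\le\chi\le1$ and $\chi=1$ on $\frac14Q$. The functions $E_\kappa(z)=e^{4\pi i\kappa\cdot z/\ell}$, $\kappa\in\mathbb Z^n$, are orthogonal on both $\frac14Q$ and $Q$. Put $H'=H/H_0\ge1$ and
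$$\omega_\kappa=1+\operatorname{dist}(\kappa_1,H'\mathbb Z),$$
where $H'\mathbb Z=\{0\}$ if $H=\infty$. Then $\mathcal DE_\kappa=m_\kappa E_\kappa$ with $|m_\kappa|\le2\pi H_0\,\omega_\kappa$. Moreover,
$$\mathcal D(\chi E_\kappa)=(\mathcal D\chi)E_\kappa+\chi(\cdot+\Delta\mathbf e_1)\,m_\kappa E_\kappa.$$
So every finite sum $\phi=\chi\sum c_\kappa E_\kappa$ satisfies
$$\|\phi\|_2\asymp|c|,\qquad\|\mathcal D\phi\|_2^2\lesssim\sum\omega_\kappa^2|c_\kappa|^2.$$
Define $h_\kappa\in\mathcal H$ by $\langle g,h_\kappa\rangle_{\mathcal H}=\langle G_g,\chi E_\kappa\rangle$. By (9) and duality, $\sum_\kappa\omega_\kappa^{-2}|\langle g,h_\kappa\rangle|^2\lesssim\|U_g\|_2^2$. That is,
$$\mathcal E_\lambda^*\mathcal E_\lambda\succeq c\sum_\kappa\omega_\kappa^{-2}h_\kappa h_\kappa^*.\tag{10}$$

**Step 3: Separation.** Order $\mathbb Z^n$ by nondecreasing $|\kappa|$. We claim that $h_\kappa$ has distance $\gtrsim\langle\kappa\rangle^{-s}$ from the span of its predecessors.

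Let $h=\sum c_{\kappa'}h_{\kappa'}$, summed over $\kappa$ and its predecessors, with $c_\kappa=1$. Let $\phi=\chi\sum c_{\kappa'}E_{\kappa'}$, and let $g_0=(e^{\lambda z_1}\phi)\circ\Psi^{-1}$, extended by zero. Since $\Psi$ is bi-Lipschitz, $g_0$ is Lipschitz with compact support in $B_*$, and
$$\|g_0\|_2\lesssim|c|,\qquad\|\nabla g_0\|_2\lesssim\langle\kappa\rangle|c|.$$
Let $g$ be the convolution of $g_0$ with a standard smooth mollifier of radius $\eta/\langle\kappa\rangle$, where $0<\eta\le1$. Then
$$\|g-g_0\|_2\lesssim\eta|c|,\qquad\|g\|_{\mathcal H}\lesssim(\langle\kappa\rangle/\eta)^s|c|.$$
For small $\eta$, the function $g$ vanishes on $F_{-\tau}B_*$, so $\|G_g-\phi\|_{L^2(Q)}\lesssim\eta|c|$. Fix $\eta$, independently of $\kappa$ and $c$, so that this is at most $\frac12\|\phi\|_2$. Then
$$|\langle g,h\rangle_{\mathcal H}|=|\langle G_g,\phi\rangle|\ge\tfrac12\|\phi\|_2^2\gtrsim|c|^2.$$
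Since $|c|\ge1$, we get $\|h\|_{\mathcal H}\gtrsim\langle\kappa\rangle^{-s}$, as claimed.

**Step 4: Counting.** For vectors $y_1,y_2,\dots$, let $A_i=I+\sum_{l\le i}y_ly_l^*$. Then $\det A_i/\det A_{i-1}=1+y_i^*A_{i-1}^{-1}y_i$. The operator $A_{i-1}^{-1}$ dominates the projection onto the orthogonal complement of $y_1,\dots,y_{i-1}$. So (10) and Step 3 give
$$\mathcal L(N\mathcal E_\lambda^*\mathcal E_\lambda)\gtrsim\sum_\kappa\log\Big(1+\frac N{\langle\kappa\rangle^{2s}\omega_\kappa^2}\Big)\gtrsim\sum_\rho\ \sum_{\kappa\in\{0,\dots,\rho-1\}^n}\min\Big\{1,\frac{N\rho^{-2s}}{\omega_\kappa^2}\Big\}.$$
The second inequality uses $\sum_{\rho>|\kappa|_\infty}\min\{1,b\rho^{-2s}\}\lesssim\log(1+b\langle\kappa\rangle^{-2s})$.

Fix $\rho$, and put $J'=\lfloor\min\{\rho,H'\}\rfloor\asymp\min\{\rho,H\}$. Consider the integers
$$\kappa_1=\lceil lH'\rceil+m,\qquad0\le m<J',\quad0\le l<\max\{1,\lfloor\rho/H'\rfloor\},$$
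read as $\kappa_1=m$ if $H=\infty$. They are distinct, lie in $[0,\rho)$, and have $\omega_\kappa\le m+2$. There are $\asymp\rho/J'$ values of $l$. With $b=N\rho^{-2s}$, the inner sum is therefore at least a constant times
$$\frac{\rho^n}{J'}\sum_{0\le m<J'}\min\Big\{1,\frac b{(m+2)^2}\Big\}\gtrsim\rho^n\min\Big\{1,\frac{\zeta(b)}{J'}\Big\}.$$
Lemma B.3 and (8) finish the proof. ∎

### B.4 Slow Sets: Theorem 4.1(iii) and Corollary 4.2

Let $Z'=\max\{1,\tau e^{L\tau}\}$. The past trajectory of $x\in\mathbb S_r$ stays within $Z'r$ of $x$. Assume that $\mathbb S_r$ is nonempty, and take a maximal $4Z'r$-separated subset $x_1,\dots,x_m$. Then $m\gtrsim M(r)$.

Let $\chi$ be smooth, equal to $1$ on the closed unit ball, and supported in the open ball of radius $2$. The functions $g_i=\chi((\cdot-x_i)/(Z'r))$ have disjoint supports. For $g=\sum c_ig_i$,
$$\|g\|_{\mathcal H}^2\lesssim r^{n-2s}|c|^2=r^{-2\nu}|c|^2,\qquad\mathcal E_\lambda g(x_i)=c_i\,\mathcal E_\lambda1 .$$
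The norm bound holds for integer orders by scaling, and for order $s$ by interpolation. By Cauchy–Schwarz, the Gram matrix of $k_\lambda$ at these points dominates a constant multiple of $|\mathcal E_\lambda1|^2r^{2\nu}I$.

For finite $H$,
$$\mathcal E_\lambda1\cdot\frac1\Delta\int_0^\Delta e^{\lambda u}du=\frac1\tau\int_0^\tau e^{\lambda u}du.$$
So (NR) gives $\sum_jq_j|\mathcal E_{\lambda_j}1|^2\ge e^{-2\Lambda\tau}c_0$, and this also holds for $H=\infty$. Lemma B.2, with the uniform measure on the inputs $(0,x_i)$, yields
$$\gamma_N(k^{\rm KE})\gtrsim m\log(1+Nr^{2\nu}/m)\gtrsim\min\{M(r),Nr^{2\nu}\}.$$
The choice $r=N^{-1/(2\nu+d)}$ gives the last claim of (iii).

For the corollary, apply (i) with $d\downarrow d_*$, or with $d=n$ if $d_*=n$. Conversely, (ii) gives the exponent $\alpha$. For $0<d<d_*$ there are arbitrarily small $r$ with $M(r)\ge r^{-d}$. Taking $N=\lceil r^{-2\nu-d}\rceil$ in the last display gives the exponent $d/(2\nu+d)$. ∎

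### B.5 Proof of Theorem 3.3

**(Poly).** If $f$ has no zero in $\mathbb X$, then $M(r)=0$ for small $r$. Apply Theorem 4.1(i) and (ii) with $d=0$ and $H=\infty$. Under (SB), $k$ lies between two multiples of the Matérn kernel in the positive semidefinite order. The value of $\theta$ then follows from (1).

**(Exp).** After rescaling, $k(x,x')=e^{-|x-x'|^2/2}$. The functions $e^{-|x|^2/2}x^\beta/\sqrt{\beta!}$, $\beta\in\mathbb N_0^n$, form an orthonormal basis of $\mathcal H$ (Steinwart and Christmann, 2008, Section 4.4).

*Upper bound.* The past trajectories lie in a bounded set, and $\beta!\ge m!/n^m$ when $\beta$ has total degree $m$. So each feature coordinate of (KE) of degree $m$ has squared modulus at most $C^{m+1}/m!$. Lemma B.1(d) gives
$$2\gamma_N(k^{\rm KE})\le D\sum_{m\ge0}(m+1)^{n-1}\log\big(1+NC^{m+1}/m!\big).$$
Let $m_N\asymp\log N/\log\log N$ be the least $m\ge2C$ with $m!\ge NC^{m+1}$. The terms $m<m_N$ contribute $O(m_N^n\log N)$, and the remaining terms contribute $O(m_N^{n-1})$.

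*Lower bound.* We use (7)–(9), which do not rely on (SB), and the cutoff $\chi$ of Section B.3. Fix a cube $B\subset\Psi(\frac14Q)$. Let $m\ge1$, and let $p$ be a polynomial of degree at most $m$ with $\|p\|_{L^2(B)}=1$. Expanding $p$ in Legendre polynomials on $B$ shows that its monomial coefficients have $\ell^1$ norm at most $C^m$. For a positive integer $K$, put
$$g=e^{-|x|^2/2}\,\mathsf a^{Km}p .$$
By (7), $|g|\ge c|p|$ on $B$ and $|g|\le2^{-Km}C^m$ on $F_{-\tau}B_*$, with $c$ and $C$ independent of $K$ and $m$. Fix $K$ so large that $\|G_g\|_{L^2(\frac14Q)}\ge c'>0$ for all $m$ and $p$. From now on $C$ may depend on $K$.

The supremum norm and Lipschitz constant of $G_g$ on $Q$ are at most $C^m$. Taking $\phi=\chi G_g$ in (9) gives
$$c'^2\le\langle G_g,\chi G_g\rangle\le C^m\|U_g\|_{L^2(Q)}.$$
On the other hand, the orthonormal basis gives $\|g\|_{\mathcal H}^2\le C^m((K+1)m)!$. Hence
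$$\|\mathcal E_\lambda g\|_{L^2(P)}^2\ge e^{-Cm\log(em)}\|g\|_{\mathcal H}^2$$
on a subspace of dimension $\binom{m+n}n$. Take $m=\lfloor c\log N/\log\log N\rfloor$ with $c$ small. By the min–max principle, $\mathcal E_\lambda^*\mathcal E_\lambda$ has at least $\binom{m+n}n$ eigenvalues above $N^{-1/2}$ for large $N$. Now (8) gives $\gamma_N(k^{\rm KE})\gtrsim m^n\log N$, and the comparison with $\gamma_N(k)$ follows from (1). ∎
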